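# The Value of Data Reuse in Differentially Private ML Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) platform can keep raw records and query them repeatedly, as Sage's *block composition* does. It can also give each record to one query and delete it, which Sage calls *streaming composition*. We determine the largest advantage that reuse can have, assuming i.i.d. records, a constant privacy budget, and unrestricted computation. Under pure DP and per-block basic composition, $n$ reusable records are worth $\Theta(n^3/\log n)$ single-use records in the worst case. For the upper bound, we simulate the whole transcript of any such platform, to any constant total variation error, without reading a record twice. For the lower bound, we construct an adaptive workload, with very large records, on which no streaming platform does better. For arbitrary pure DP platforms serving $2\le k\le \mathrm{poly}(n)$ requests, the answer is $\Theta(kn^2/\log k)$. Both results hold up to logarithmic factors under approximate DP with suitably small inverse-polynomial $\delta$.

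## 1 Introduction

Keeping raw data is a liability even when every model trained on it is private. Consider a company that trains models on its users' messages. DP limits what the models reveal, but the stored messages can still be stolen or subpoenaed. The company could avoid this by deleting each message after its first use. To decide whether to do so, it needs to know what deletion costs.

Sage, the ML platform of Lécuyer, Spahn, Vodrahalli, Geambasu and Hsu [1], makes the case for keeping the data. Its block composition lets adaptively chosen queries read overlapping blocks until each block's budget is spent. In Sage's experiments, this sustains much heavier workloads than using each record once. The experiments leave open how much more a better scheduler, training algorithm, or accountant could gain.

We answer this question for i.i.d. records and a constant budget, counting records and ignoring computation. The closest earlier result is in the local model, where reuse under basic composition saves only a constant factor [2]. Sage's central model behaves very differently.

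To bound the gain, we develop a *simulator*. It turns any pure DP deployment of Sage's basic accounting on $n$ records into a streaming platform on $O(n^3/\log n)$ records, with nearly the same transcript. Thus, if streaming needs $N$ records for a workload, even at slightly lower confidence, every such deployment needs $\Omega((N\log N)^{1/3})$.

To show that the gain is attained, we construct a *hard workload* of one training request followed by validation requests. Private model selection amplifies a faint population signal into a large one on the training set. A platform that keeps that set reads the signal cheaply. A platform that deletes it needs nearly $n^2$ fresh records per validation.

The table gives the worst-case number of single-use records needed to match $n$ reusable ones. Here $2\le k\le\mathrm{poly}(n)$, and both platforms in the last column have suitably small inverse-polynomial $\delta$.

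| Platform being matched | Pure DP | Approximate DP |
|---|---|---|
| Basic block composition, any number of requests | $\Theta(n^3/\log n)$ | $\tilde\Theta(n^3)$ |
| Any DP platform, $k$ requests | $\Theta(kn^2/\log k)$ | $\tilde\Theta(kn^2)$ |

## 2 Background

### 2.1 Platforms

Records are drawn independently from an unknown distribution $P$ on a finite set $X$. Messages come from finite sets, and protocols have bounded length. Two datasets are neighbors if they differ in the value of one record. Sage's add/remove notion implies this one with parameters $(2\epsilon,(1+e^\epsilon)\delta)$. Logarithms are natural.

A *requester* sends requests, and the platform answers each before seeing the next. Requests may depend on $P$ and on earlier answers. We compare three kinds of platform.

- An $(\epsilon_g,\delta_g)$-**DP platform** of size $n$ holds $n$ records and any internal state. Its transcript is $(\epsilon_g,\delta_g)$-DP against every requester.
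- An $(\epsilon_g,\delta_g)$ **block platform** reaches its records only through DP queries. It chooses queries and answers from the requests, earlier query outputs, and its own coins. An $(\epsilon,\delta)$-DP query is charged to each record it reads. On every execution, each record's charges sum to at most $(\epsilon_g,\delta_g)$.
- A **streaming platform** is a block platform that never reads a record twice. It draws fresh records on demand, and its size is a hard cap on their number. It may run many queries per request and remember all their outputs.

A block platform is Sage's basic accounting with one record per block. Coarser blocks and arrival times only restrict it. Its whole history is $(\epsilon_g,\delta_g)$-DP [1, 13].

### 2.2 Workloads

A *workload* is a family of instances. Each instance specifies $P$, a requester, and the correct answers. Success probabilities must hold on every instance.

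One platform *$\beta$-simulates* another if their request–answer transcripts are within total variation (TV) distance $\beta$, for every $P$ and every requester. Simulation preserves success probabilities on every workload up to $\beta$.

### 2.3 Hellinger Distance

For nonnegative vectors, write $|p|=\sum_v p(v)$ and $H(p,q)=\|\sqrt p-\sqrt q\|_2$. The function $H^2$ is convex. For distributions, $H^2/2\le \mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$. We use a standard kind of chain rule (compare [15]).

**Lemma 2.1 (Chain Rule).** Suppose two processes draw their next outcome from $p_h$ and $\tilde p_h$ after history $h$. For $0<\tau<1$, their TV distance is at most
$$\sqrt\tau+\Pr\Big[\sum_h H^2(p_h,\tilde p_h)>\tau\Big],$$
where the sum runs along the first process.

*Proof.* Define a hybrid that follows $\tilde p$, but switches permanently to $p$ just before the sum would exceed $\tau$. Let $Z$ be its likelihood ratio to the first process. Dividing $\sqrt Z$ by the product of the one-step affinities $1-H^2/2$ gives a martingale of mean one. That product is at least $1-\tau/2$, so $\mathbb E\sqrt Z\ge1-\tau/2$. The hybrid is therefore within TV distance $\sqrt\tau$ of the first process. It agrees with the second process on histories with no switch. ∎

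## 3 Simulator Architecture

**Theorem 3.1 (Simulation).** Fix $\epsilon_g,\beta>0$ and $d\ge1$, and let $n$ be sufficiently large. There is $\epsilon'=O(n^{-1/4})$ for which the following hold.

(a) Every $(\epsilon_g,0)$ block platform of size $n$ is $\beta$-simulated by an $(\epsilon',0)$ streaming platform of size $O(n^3/\log n)$.

(b) Every $(\epsilon_g,0)$-DP platform of size $n$ serving $2\le k\le n^d$ requests is $\beta$-simulated by an $(\epsilon',0)$ streaming platform of size $O(kn^2/\log k)$.

The constants depend only on $\epsilon_g,\beta,d$.

The simulator has three components. *Thinning* reduces a block platform to $O(n)$ data accesses (§3.1). *Pools* replace each access by a query on $O(n^2)$ fresh records (§3.2). *Screening* saves the logarithmic factor (§3.3). §4 proves the theorem, and Appendix A treats approximate DP.

### 3.1 Thinning

View a run on $S\in X^n$ as a sequence of steps. A *free step*, such as a request or a coin toss, is independent of $S$ given the history $h$. A *data step* draws $v$ from a kernel $Q_h(\cdot\mid S)$. Let $L_h(S)$ be the product of the data-step probabilities along $h$. The simulator can compute $L_h$ without knowing $P$ or the requester.

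**Definition 3.2 (Regularity).** A protocol is *$A$-regular* if every history $h$ has numbers $b_1,\dots,b_n\ge1$ with $\sum_i b_i^2\le An$, such that $L_h(S)\le b_iL_h(S')$ whenever $S,S'$ differ only in record $i$.

In a regular protocol each $L_h$ is positive everywhere or identically zero, and we discard the latter histories. An $(\epsilon_g,0)$-DP platform is $e^{2\epsilon_g}$-regular with one data step per request: take $Q_h$ to be the conditional law of its next answer.

A block platform may run arbitrarily many weak queries. We remove most of them with the mixture decomposition of [2, 4], applied to groups of records.

**Lemma 3.3 (Thinning).** Every $(\epsilon_g,0)$ block platform of size $n$ is $\beta$-simulated by an $A$-regular protocol on $n$ records with at most $An$ data steps, where $A=A(\epsilon_g,\beta)$.

*Proof.* Consider an $\epsilon$-DP query $Q$ on $m$ records, and put $a=\epsilon m$. If $a=0$, the query is a free step. If $a\ge1$, keep it and set $\gamma=1$, $b=e^\epsilon$.

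Otherwise, let $\nu$ be its output law on a fixed dataset. Group privacy gives $Q\ge e^{-a}\nu$. So $Q=(1-\gamma)\nu+\gamma Q'$ for a kernel $Q'$, with $\gamma=1-e^{-2a}$. Toss a $\gamma$-coin as a free step. On heads run $Q'$, and on tails sample $\nu$. Since $\gamma Q'\ge(1-e^{-a})Q$, the probabilities of $Q'$ on neighbors have ratio at most
$$b=1+\frac{e^\epsilon-1}{1-e^{-a}}\le1+\frac4m .$$

In both cases $\gamma\le2\epsilon m$ and $\gamma(b^2-1)\le C\epsilon$, with $C=C(\epsilon_g)$. The first inequality bounds the expected number of data steps by $2\epsilon_gn$.

Let $b_i$ be the product of $b$ over the executed data steps that read record $i$. By the second inequality, $b_i^2\exp(-C\cdot\text{charges to }i)$ is a supermartingale. Hence $\mathbb E\,b_i^2\le e^{C\epsilon_g}$.

Stop, and give default answers, before any step that would take $\sum_i b_i^2$ or the number of data steps above $An$. By Markov's inequality this happens with probability at most $(e^{C\epsilon_g}+2\epsilon_g)/A$. ∎

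It now suffices to simulate an $A$-regular protocol with at most $k\le n^d$ data steps using $O(kn^2/\log k)$ records.

### 3.2 Pools

An *$m$-pool* $D$ is an $n\times m$ array of fresh records. A *transversal* picks one entry from each row. Let $Uf(D)$ be the average of $f$ over all transversals. At a history $h$, define
$$w_h(D)=\frac{UL_h(D)}{\mathbb E L_h},\qquad q_D(v)=\frac{UL_{hv}(D)}{UL_h(D)},\qquad p(v)=\frac{\mathbb E L_{hv}}{\mathbb E L_h},$$
where the expectations are over $S\sim P^n$. We write $w$ for $w_h$ when $h$ is clear.

The target $p$ is the true law of the next outcome. The simulator cannot compute $p$, but it can compute $q_D$. The *plain simulator* samples from $q_F$ at each data step, where $F$ is a fresh *full pool* with $m=\lceil C_2n\rceil$ and $C_2$ is a large constant.

### 3.3 Screening

A smaller pool can give a biased prediction. We therefore use it only to certify a lower bound on $p$, and call on a full pool for the missing probability mass. For a large constant $C_1$, set
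$$\Lambda=k^{1/(50d)},\quad \theta=1/\Lambda,\quad T=\Lambda^9,\quad R=\lceil\log k\rceil,$$
$$m_1=\lceil n/\Lambda\rceil,\qquad m_2=\lceil C_1\Lambda/\log\Lambda\rceil .$$

**Certificates.** A *screen* $D$ is an $n\times m_1$ array with $m_2$ fresh records in each cell. It is an $m_1m_2$-pool and holds $O(n^2/\log k)$ records. Choosing one record per cell gives an $m_1$-pool $\sigma$.

Let $\langle\cdot\rangle$ average over these choices with weights proportional to $w(\sigma)$. The unweighted average of $w(\sigma)$ is $w(D)$, and $\langle q_\sigma\rangle=q_D$. Define
$$B_D(v)=\Big\langle\sqrt{q_\sigma(v)/q_D(v)}\Big\rangle,\qquad \ell_D(v)=(1-\theta)\,q_D(v)\,B_D(v)^T .$$
The certificate $\ell_D$ discounts outcomes on which the subpools disagree, because
$$1-B_D(v)=\tfrac12\Big\langle\big(1-\sqrt{q_\sigma(v)/q_D(v)}\big)^2\Big\rangle. \tag{1}$$

**Completion.** Given a full pool $F$, let $\psi_{D,F}=\max(\ell_D,\,zq_F)$, where the scalar $z$ makes the total mass one. The residual $\rho_{D,F}=\psi_{D,F}-(1-\theta)\ell_D$ has mass $e_D=1-(1-\theta)|\ell_D|$, which does not depend on $F$.

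**Algorithm 1 (One Data Step).**

1. *Screening query.* Draw a screen $D$. Output each $v$ with probability $(1-\theta)\ell_D(v)$, and output ESCALATE with the remaining probability $e_D$.
2. *Fallback query, run only after ESCALATE.* Draw a full pool $F$ and screens $D_1,\dots,D_R$. Mark each $D_i$ independently with probability $e_{D_i}$. If none is marked, output RETRY. Otherwise output $v\sim\rho_{D_i,F}/e_{D_i}$ for the first marked $D_i$.
3. Repeat the fallback query on fresh records until it outputs some $v$.

The first screen is deleted after step 1. Marking supplies a replacement with the same conditional law.

## 4 Simulation Theory

We write $\mathbb E\sum_h$ for an expected sum over the data steps of the true run.

### 4.1 Information in a Pool

The first lemma bounds the error of pools over the whole run, independently of its length. Its use of bounded differences follows [5].

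**Lemma 4.1 (Pool Bounds).** Let $D$ be an $m$-pool. Changing one entry changes $\log UL_h(D)$ by at most $\sqrt{An}/m$. Moreover,
$$\mathbb E_D\,w(D)^t\le e^{t^2An/m}\quad\text{for }|t|\ge1, \tag{2}$$
$$\mathbb E\sum_h\mathbb E_D H^2(q_D,p)\le \frac{4An}m,\qquad \mathbb E\sum_h\mathbb E_D\big[w(D)H^2(q_D,p)\big]\le \frac{4An}m. \tag{3}$$

*Proof.* As a function of row $i$, $UL_h$ is an average of $m$ terms whose possible values lie within a factor $b_i$ of each other. One entry therefore changes its logarithm by at most $b_i/m$.

The squares of these bounds sum to at most $An/m$. For $Z=\log w(D)$, McDiarmid's inequality gives $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{t^2An/(8m)}$. Since $\mathbb Ew=1$, we get $-An/(8m)\le\mathbb EZ\le0$, and (2) follows.

Now run the protocol on a random transversal of a fixed $D$. This process has data kernels $q_D$. Its likelihood ratio to the true run is $w_{h^*}(D)$, where $h^*$ is the complete history. Averaged over $D$, the two KL divergences between the processes are $\mathbb E[-\log w_{h^*}]$ and $\mathbb E[w_{h^*}\log w_{h^*}]$.

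The first is at most $An/(8m)$. The second is at most $4An/m$, since $\mathbb E_D[w\log w]\le\log\mathbb E_D w^2$. The KL chain rule and $H^2\le\mathrm{KL}$ give (3). ∎

### 4.2 Validity of the Certificate

A screen must not overlook an event that matters under the true posterior. We obtain this from a reverse hypercontractive inequality, proved by the usual tensorization argument [9]. Write $\|g\|_r=(\mathbb Eg^r)^{1/r}$, also for negative $r$.

**Lemma 4.2 (Lower Tails of Transversal Averages).** For each $j\ge1$ there is a constant $K_j$ with the following property. Suppose $g:X^N\to(0,\infty)$ changes by a factor of at most 4 when one coordinate changes. If $\alpha=K_j/m\le1/2$, then on an $N\times m$ array of fresh records,
$$\|Ug\|_{-j}\ge\|g\|_{1-\alpha}.$$

*Proof.* For $N=1$, normalize $\mathbb Eg=1$ and put $s=\operatorname{Var}g$. Both $g$ and $Ug$ lie in $[1/4,4]$. Second-order Taylor bounds on this interval give
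$$\mathbb E(Ug)^{-j}\le1+Cs/m,\qquad \mathbb Eg^{1-\alpha}\le1-\alpha(1-\alpha)s/16,$$
with $C=C(j)$. Hence $\|Ug\|_{-j}\ge e^{-Cs/m}$ and $\|g\|_{1-\alpha}\le e^{-\alpha s/16}$. Take $K_j=16C$.

For $N>1$, let $U'$ average over rows $2,\dots,N$, and put $G(x')=\|g(\cdot,x')\|_{1-\alpha}$. Fix those rows. The case $N=1$ and concavity of $\|\cdot\|_{1-\alpha}$ give
$$\|Ug\|_{-j,\ \text{row }1}\ \ge\ \|U'g\|_{1-\alpha,\ x_1}\ \ge\ U'G .$$
Both $U'g$ and $G$ inherit the factor-4 condition. Take $\|\cdot\|_{-j}$ over the remaining rows and apply induction to $G$. ∎

**Lemma 4.3 (Certificates Are Sound and Nearly Complete).** Let $\Delta_D=\sum_v(\ell_D(v)-p(v))_+$. For sufficiently large $C_1$, $k$ and $n$,
$$\mathbb E\sum_h\mathbb E_D\Delta_D\le ke^{-\Lambda/32}+2/k,\qquad \mathbb E\sum_h\mathbb E_D\,e_D=O(k/\Lambda).$$

*Proof.* Put $j=200d+4$. By (2), a large $C_1$ ensures that $\mathbb Ew(D)^t\le\Lambda$ for screens, at every history and for $1\le|t|\le j$.

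**Soundness.** Fix $h$ and $v$. Put $c=(1+\theta/2)p(v)$ and
$$f(\sigma)=\Lambda^{-6}+\big(1-q_\sigma(v)/c\big)_+,\qquad g=wf .$$
Let $\kappa=\sqrt{An}/m_1$. Since $\Lambda\le n^{1/50}$, we have $2\kappa\le\Lambda^{-6}$. One entry of $\sigma$ changes $\log w$ by at most $\kappa$ and $f$ by at most $2\kappa$. So $g$ satisfies the factor-4 condition.

Because $\mathbb E[w(\sigma)q_\sigma(v)]=p(v)$, we have $\mathbb Eg\ge\theta/3$. By (2), $\mathbb Eg^2\le4e^{4A\Lambda}$. With $\alpha=K_j/m_2\le1/3$, Hölder's inequality gives
$$\|g\|_{1-\alpha}\ge(\mathbb Eg)^{\frac{1+\alpha}{1-\alpha}}(\mathbb Eg^2)^{-\frac{\alpha}{1-\alpha}}\ge(\theta/3)^2(4e^{4A\Lambda})^{-2\alpha}\ge\Lambda^{-3},$$
where the last step holds for large $C_1$ and $\Lambda$.

Apply Lemma 4.2 with one row for each cell of the screen. By Markov's inequality, the average of $g(\sigma)$ over the screen is below $\Lambda^{-4}$ with probability at most $\Lambda^{-j}$. Also, $w(D)>\Lambda$ with probability at most $\Lambda^{1-j}$. Let $E_v$ be the union of these two events.

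Outside $E_v$ we have $\langle f\rangle\ge\Lambda^{-5}$. So the event $q_\sigma(v)<c$ has weight at least $\Lambda^{-6}$ under $\langle\cdot\rangle$. If in addition $\ell_D(v)>p(v)$, then $c\le(1-\theta/2)q_D(v)$. Equation (1) then gives $1-B_D(v)\ge\Lambda^{-8}/32$, and therefore $\ell_D(v)\le e^{-\Lambda/32}q_D(v)$.

To handle $E_v$, note that $q_D(v)=p(v)w_{hv}(D)/w_h(D)$. Cauchy–Schwarz gives $\mathbb Eq_D(v)^2\le\Lambda p(v)^2$, and then
$$\mathbb E[q_D(v)\mathbf 1_{E_v}]\le p(v)\sqrt{2\Lambda^{2-j}}\le 2p(v)/k^2 .$$
Summing over $v$ and over the data steps proves the first claim.

**Completeness.** By (1), the triangle inequality and convexity,
$$\sum_vq_D(v)(1-B_D(v))=\tfrac12\langle H^2(q_\sigma,q_D)\rangle\le2\langle H^2(q_\sigma,p)\rangle .$$
Thus $e_D\le2\theta+2T\langle H^2(q_\sigma,p)\rangle$. The event $w(D)<1/\Lambda$ has probability at most $\Lambda^{1-j}\le\theta$, so
$$\mathbb E e_D\le3\theta+2T\Lambda\,\mathbb E_\sigma\big[w(\sigma)H^2(q_\sigma,p)\big].$$
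By (3) for $m_1$-pools, the expected sum is at most $3k/\Lambda+8A\Lambda^{11}=O(k/\Lambda)$. ∎

### 4.3 Proof of Theorem 3.1

Suppose first that $k$ is below a constant depending on $A,\beta,d$. Use the plain simulator. By Lemmas 2.1 and 4.1, it is $O(n^{-1/2})$-DP and has error at most $\beta$ for large $C_2$. It uses $O(n^2)$ records. For larger $k$, use Algorithm 1.

**Accuracy.** Put $\bar e=\mathbb Ee_D$. The first marked screen has the law of $D$ reweighted by $e_D/\bar e$. So Algorithm 1 samples exactly from
$$(1-\theta)\mathbb E\ell_D+\mathbb E\rho_{D,F}=\mathbb E\psi_{D,F}.$$

Among distributions that dominate $\ell_D$, the completion $\psi=\psi_{D,F}$ is closest to $q_F$ in Hellinger distance. Indeed, the gradient of the concave function $\sum_v\sqrt{\psi(v)q_F(v)}$ equals $1/(2\sqrt z)$ where $\psi>\ell_D$, and is no larger elsewhere.

Moving mass $\Delta_D$ turns $p$ into a distribution $p'\ge\ell_D$ with $H^2(p,p')\le2\Delta_D$. Hence
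$$H(\psi,p)\le H(p',q_F)+H(q_F,p)\le2H(q_F,p)+\sqrt{2\Delta_D}.$$
By convexity, (3) and Lemma 4.3,
$$\mathbb E\sum_hH^2(\mathbb E\psi,p)\le 32A/C_2+4ke^{-\Lambda/32}+8/k .$$
For large $C_2$ and $k$, Lemma 2.1 makes the TV error at most $\beta$.

**Privacy.** Change one record of a query, on an arbitrary input. The logarithms of $q_\sigma$, $q_D$ and the weights in $\langle\cdot\rangle$ move by at most $2\kappa$. So $\log B_D$ moves by at most $4\kappa$. Thus $\log\ell_D$ and $\log q_F$ move by at most $\xi=6T\kappa$.

The function $\Phi(x)=|\max(\ell_D,xq_F)|$ is convex, with $\Phi(0)\le1-\theta$ and $\Phi(z)=1$. For $0\le s\le 1$ it follows that
$$\Phi((1+s)z)\ge1+\theta s,\qquad \Phi((1-s)z)\le1-\theta s .$$
The changed record multiplies $\Phi$ by a factor in $[e^{-\xi},e^\xi]$. Taking $s=2\xi/\theta$ shows that $z$, and hence $\psi$, has relative change $O(\xi/\theta)$.

Since $\rho\ge\theta\psi$ and $e_D\ge\theta$, each of $\ell_D$, $\rho$, $e_D$ and $1-e_D$ has relative change $O(\xi/\theta^2)$. This covers the screening query. The fallback query has
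$$\Pr[v]=\sum_i\rho_{D_i,F}(v)\prod_{i'<i}(1-e_{D_{i'}}),\qquad \Pr[\text{RETRY}]=\prod_i(1-e_{D_i}),$$
and one record affects at most one factor in each product. Both queries are therefore $\epsilon'$-DP with $\epsilon'=O(\Lambda^{12}/\sqrt n)=O(n^{-1/4})$.

**Size.** The expected number of fallback queries at a step is
$$\frac{\bar e}{1-(1-\bar e)^R}\le\bar e+\frac1R,$$
and each reads $O(n^2)$ records. Let $c(h)$ be the expected number of records used at history $h$. By Lemma 4.3, $\mathbb E\sum_hc(h)\le N_*$ for some $N_*=O(kn^2/\log k)$.

So $\sum_hc(h)\le N_*/\beta$ with probability at least $1-\beta$ in the true run, and at least $1-2\beta$ in the simulated run. The records used while this running sum is at most $N_*/\beta$ number at most $N_*/\beta$ in expectation. A hard cap of $N_*/\beta^2$ therefore changes the run with probability at most $3\beta$.

Rescaling $\beta$ proves (b). Lemma 3.3, with $k=\lceil An\rceil$ and $d=2$, gives (a). ∎

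## 5 A Hard Workload

**Theorem 5.1 (Separation).** Fix $\epsilon>0$ and $d\ge1$. For sufficiently large $n$ and $2\le k\le n^d$, there is a workload of $k+1$ requests with the following properties, where $c>0$ is an absolute constant.

(a) A $(1,0)$-DP platform of size $n$ answers each request correctly with probability at least $0.95$. If $k\le n/400$, a $(1,0)$ block platform does so. If $0<\delta_g\le1/2$ and $k\le cn^2/\log(1/\delta_g)$, the same queries fit a $(1,\delta_g)$ budget under strong composition.

(b) Suppose an $(\epsilon,\delta)$ streaming platform of size $N$, with $\delta\le1/(50N)$, answers each request correctly with probability at least $0.8$. Then $N\ge ckn^2/\log k$.

This matches Theorem 3.1(b), and the choice $k=\lfloor n/400\rfloor$ matches Theorem 3.1(a). The proof of (b) never uses the last request, so two requests already force $\Omega(n^2)$ records. Under strong composition, the gap reaches $\tilde\Omega(n^4)$ for inverse-polynomial $\delta_g$.

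### 5.1 Construction

**Payloads.** Let $Y$ be a set of $\lceil400e^{n/4}\rceil$ *models*. Each model has columns $\mathcal C=[k]\times[k]$, and $\{t\}\times[k]$ is its *group $t$*. An instance has a secret $J\in[k]$. A payload $z\in\{0,1\}^{Y\times\mathcal C}$ has independent bits. Column $(J,1)$ of every model has mean $(1+\mu)/2$, where
$$\mu=20\log(20k)/n .$$
All other bits are fair.

**Records.** We shuffle the columns so that records can be aligned with each other, but a DP output cannot retain the alignment. Let $G$ be the group of permutations of $Y\times\mathcal C$ that preserve each model. Let $[M]$ be a set of *names*, with $M$ chosen later.

The instance has tables $\Theta$, consisting of elements $\pi_u\in G$ and $g_{uu'}=g_{u'u}\in G$ for all names $u,u'$. A record is generated from a uniform name $u$ and a fresh payload $z$ as
$$\big(u,\ (\pi_ug_{uu'})_{u'\in[M]},\ \pi_uz\big).$$
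Here $\pi_uz$ moves the bit at each position $x$ to position $\pi_u(x)$. Two records with names $u,u'$ reveal their relative alignment,
$$(\pi_ug_{uu'})(\pi_{u'}g_{u'u})^{-1}=\pi_u\pi_{u'}^{-1}. \tag{4}$$

**Requests.** Request 0 asks for a model $y\in Y$, and any answer is allowed. Request $t\in[k]$ lists, for every name $u$, the set of positions to which $\pi_u$ sends group $t$ of model $y$. It asks whether this group contains the biased column. The correct answer is YES exactly when $t=J$.

### 5.2 Performance of Block Composition

*Proof of Theorem 5.1(a).* Call a set of records *coherent for $y$* if we can pick a position of model $y$ in each record so that two conditions hold. Every picked bit is 1, and for every pair of records the left side of (4) maps one pick to the other.

The *score* of $y$ is the size of the largest coherent subset of the dataset. Subsets of coherent sets are coherent, so the score has sensitivity 1 on arbitrary inputs. On our instances it equals $\max_x s_x$, where $s_x$ counts the ones in column $x$ of model $y$ before shuffling.

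**Training.** Answer request 0 by choosing $y$ with probability proportional to $W_y=e^{\mathrm{score}(y)/4}$. This is the exponential mechanism, and it is $\frac12$-DP [10].

Write $*$ for the biased column. Call a model *bad* unless $s_*\ge0.55n$ and all its other counts are at most $0.51n$. The weights are i.i.d. and lie in $[1,e^{n/4}]$. By Chebyshev's inequality, their sum is below half its mean with probability at most $0.01$. Hence
$$\Pr[\text{the selected model is bad}]\le0.01+2\,\mathbb E[W\mathbf 1_{\rm bad}]/\mathbb EW .$$

We have $e^{s_*/4}\le W\le\sum_xe^{s_x/4}$. For each fair column $x$,
$$\frac{\mathbb Ee^{s_*/4}}{\mathbb Ee^{s_x/4}}=\big(1+\mu\tanh\tfrac18\big)^n\ge e^{n\mu/10}=400k^2 .$$
After reweighting by $e^{s_*/4}$, all bits remain independent. Those in column $*$ have mean above $0.56$, and the others stay fair. Hoeffding's inequality now gives
$$\mathbb E[W\mathbf 1_{\rm bad}]/\mathbb EW\le 1/400+k^2e^{-n/5000}.$$
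For large $n$, the selected model is bad with probability at most $0.02$.

**Validation.** For request $t$, compute the score on the same $n$ records, allowing only the listed positions. This score also has sensitivity 1, and it equals the largest count in group $t$. Add Laplace noise of scale $n/200$, and answer YES if the result exceeds $0.53n$. If the model is not bad, each answer is wrong with probability at most $e^{-4}/2<0.01$.

Each validation costs $200/n$. The remaining budget of $1/2$ pays for $n/400$ validations under basic composition, and for $cn^2/\log(1/\delta_g)$ under strong composition [10].

For general $k$, use AboveThreshold [10] with budget $1/2$, and answer NO after it halts. With probability $0.99$, it correctly compares all scores that are at least a constant times $\log k$ away from the threshold. Our margin is $0.02n$. ∎

### 5.3 What a Streaming Query Forgets

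Draw the $g_{uu'}$ independently and uniformly, one for each unordered pair. Draw the $\pi_u$ independently from arbitrary laws. Fix $J$, and let $P_\Theta$ be the law of a record.

**Lemma 5.2 (Forgetting the Tables).** Fix $n,k,m,\epsilon$ and $\eta>0$. For sufficiently large $M$, every $(\epsilon,\delta)$-DP query $Q$ on $m$ records satisfies
$$\mathbb E_\Theta\,\mathrm{TV}\big(Q(P_\Theta^m),\ \mathbb E_{\Theta'}Q(P_{\Theta'}^m)\big)\le m\delta+\eta .$$
The required $M$ does not depend on $Q$, $\delta$, or the laws of the $\pi_u$.

*Proof.* We first treat bounded statistics, then reduce $Q$ to them.

**Bounded statistics.** Let $f:X^m\to[0,1]$, and let $S,S'$ be independent batches given $\Theta$. Then
$$\operatorname{Var}_\Theta\mathbb E[f(S)\mid\Theta]=\operatorname{Cov}(f(S),f(S')).$$
Condition on their name tuples $V,V'$. The conditional means depend on $V$ and $V'$ separately, so they contribute no covariance. Except with probability $2m^2/M$, all $2m$ names are distinct.

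In that case, put $\xi_{u'}=(g_{uu'})_{u\in V}$ for $u'\notin V$. These variables are independent. The two batches are independent given $\xi_{V'}=(\xi_{u'})_{u'\in V'}$. So their covariance is at most $\sqrt{\operatorname{Var}\mathbb E[f(S)\mid\xi_{V'}]}$.

Take the orthogonal (Hoeffding) decomposition of $\mathbb E[f(S)\mid\xi]$. A nonconstant term survives conditioning on $\xi_{V'}$ only if its index set lies in $V'$. Over the choice of $V'$, this has probability at most $m/(M-m)$. Therefore
$$\operatorname{Var}_\Theta\mathbb E[f(S)\mid\Theta]\le\lambda_M:=2m^2/M+\sqrt{m/(M-m)}. \tag{5}$$

**Truncation.** Let $Q_i$ run $Q$ after replacing record $i$ by a fixed value. Put $Q'=\min(Q,e^\epsilon Q_1,\dots,e^\epsilon Q_m)$ pointwise. This removes mass at most $m\delta$, which we assign to a new output $\bot$.

The kernel $Q'$ is at most $2e^\epsilon$ times the distribution $(Q_i+\mathbf 1_\bot)/2$, which ignores record $i$. So if $S$ is uniform on $X^m$ and $v\sim Q'(\cdot\mid S)$, independence of the records gives
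$$I(S;v)\le\sum_iI(S_i;v\mid S_{-i})\le m(\epsilon+1).$$
Let $\nu$ be the law of this $v$. The negative part of $\log(Q'/\nu)$ has mean at most 1. For $K>1$, Markov's inequality gives
$$\Pr[Q'(v\mid S)>K\nu(v)]\le\frac{m(\epsilon+1)+1}{\log K}.$$

Now consider the real batch, averaged over $\Theta$. When its names are distinct, its entries $\pi_ug_{uu'}$ with $u'$ outside the batch are i.i.d. uniform and independent of the rest. On such batches, its law is at most $L=|G|^{m^2}2^{m|Y|k^2}$ times the uniform law. This factor does not depend on $M$.

Put $Q''=\min(Q',K\nu)$ on the original outputs, so that $Q''\le Q$. On the real batch, its expected missing mass is at most
$$m\delta+L\,\frac{m(\epsilon+1)+1}{\log K}+\frac{m^2}M .$$
Apply (5) to each function $Q''(v\mid\cdot)/(K\nu(v))$ and sum over $v$. The expected TV distance is at most the missing mass plus $K\sqrt{\lambda_M}$. Choose $K$ large, and then $M$ large. ∎

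### 5.4 Cost of Streaming Composition

*Proof of Theorem 5.1(b).* We may assume $N\le kn^2$. Choose $M$ so that Lemma 5.2 holds for all $m\le kn^2$ with $\eta=0.03/(kn^2)$. Draw $\Theta$ uniformly.

**An ideal experiment.** Generate the requests from $\Theta$ as before. For each query, however, generate its batch from new tables, drawn uniformly subject to agreeing with the requests so far. Under this conditional law the $\pi_u$ are still independent, and the $g_{uu'}$ are still uniform.

Replace real queries by ideal ones in chronological order. When all earlier queries are ideal, $\Theta$ has exactly this conditional law given the platform's view. So Lemma 5.2 bounds the effect of each replacement on the joint law of $\Theta$ and the view. The total is at most $N\delta+N\eta\le0.05$. In the ideal experiment, each answer is therefore correct with probability at least $0.75$.

**Symmetry.** Suppose $\phi\in G$ preserves each group of model $y$ requested so far. The substitution
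$$\pi_u\mapsto\pi_u\phi,\qquad g_{uu'}\mapsto\phi^{-1}g_{uu'}$$
preserves the conditional law of the tables. Its only effect on a batch is to replace every payload $z$ by $\phi z$. Thus moving the biased columns by $\phi$ does not change the law of an ideal batch.

**One validation.** Fix $t<k$, and compare $J=t$ with $J=k$. By symmetry, the platform's view has the same law in both cases up to and including the arrival of request $t$.

While that request is pending, symmetry lets us generate payloads as follows. In every model other than $y$, put the bias at $(k,1)$. In model $y$, put it at $(J,i)$ for a single uniform $i\in[k]$. The procedure that turns payloads into ideal batches does not depend on $J$.

Put $N_0=\lfloor\log(1+k/100)/\mu^2\rfloor$. Consider the bits of model $y$ in the first $N_0$ of these payloads. For either value of $J$, their $\chi^2$-divergence from fair bits is
$$\frac{(1+\mu^2)^{N_0}-1}{k}\le\frac1{100}.$$
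Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two cases are within TV distance $0.1$.

Let $N_t$ be the number of records read while request $t$ is pending. The event "$N_t\le N_0$ and the answer is NO" depends on no later payloads. It has probability at most $0.25$ when $J=t$, and hence at most $0.35$ when $J=k$. But when $J=k$, the answer is NO with probability at least $0.75$. So $\Pr_{J=k}[N_t>N_0]\ge0.4$.

Summing $\mathbb E_{J=k}N_t$ over $t<k$ gives
$$N\ge0.4\,(k-1)\,\frac{\log(1+k/100)}{\mu^2}=\Omega\!\Big(\frac{kn^2}{\log k}\Big). \qquad ∎$$

## 6 Related Work

The closest work concerns *interactivity in local DP*. Joseph, Mao, Neel and Roth [2] simulate protocols whose per-user charges sum to the budget by protocols that query each user once, at constant overhead. Joseph, Mao and Roth [3] give an exponential separation without that restriction. We take the ideas of posterior resampling and mixture decomposition from [2], which builds on [4]. Their simulation relies on the posterior factoring across users. Central queries destroy this property, and Theorem 5.1 shows that constant overhead is then impossible.

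Work on *max-information, perfect generalization and replicability* [5–8] shows that a near-quadratic increase in sample size makes a DP output almost independent of its sample. Bun et al. [8] prove that this cost is essentially necessary for replicability. Our pools rest on the same phenomenon. Those lower bounds concern a single release, which a streaming platform can reproduce with one query and no overhead. They therefore do not bound the cost of deletion.

Other separations restrict *how much data one computation sees*. Feldman and Ghazi [11] separate private queries of different arities. Cheu and Ullman [12] prove exponential lower bounds for pan-privacy, where an intrusion may follow any single record. A streaming platform chooses its own batch sizes, so those bounds do not apply to it. We know of no earlier tight comparison between reuse and single use in this model.

## 7 Summary and Future Work

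For i.i.d. data and a constant pure DP budget, Sage's basic accounting can make $n$ records do the work of $\Theta(n^3/\log n)$ single-use records. No scheduler or training algorithm improves this order. For $2\le k\le\mathrm{poly}(n)$ requests, no pure DP platform exceeds order $kn^2/\log k$, and Sage's accounting already reaches that order when $k\le n/400$.

The separation depends on the adaptivity that Sage was designed to support. If requests are fixed in advance and each answer is judged separately, rerunning the platform on fresh data for each request costs only $kn$ records.

The results have several limitations. The simulator is not computationally efficient, and it counts records without accounting for their arrival times. The hard workload has enormous records, so it does not predict the gap on practical pipelines. Finding the largest gap for records of polynomial length remains open, as does closing the $\log^2 n$ factor left under approximate DP.

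## A Approximate Differential Privacy

When $\delta_g>0$, likelihood ratios may be unbounded and $q_F$ need not be private. We combine several pools by a smoothed median, in the spirit of sample-and-aggregate [14].

**Theorem A.1 (Simulation under Approximate DP).** Fix $\epsilon_g,\beta>0$. There is $c>0$ such that the following hold for large $n$, $\delta_g\le c/n$ and $0<\delta'<1/2$.

(a) Every $(\epsilon_g,\delta_g)$ block platform of size $n$ is $\beta$-simulated by a $(1,\delta')$ streaming platform of size $O(n^3\log(n/\delta'))$.

(b) Every $(\epsilon_g,\delta_g)$-DP platform of size $n$ serving $k$ requests is $\beta$-simulated by a $(1,\delta')$ streaming platform of size $O(kn^2\log(k/\delta'))$.

*Proof.* **Dependence on the pool.** Let $F$ be an $m$-pool with $m=\lceil Cn\rceil$. Let $\Pi_F$ be the law of the history on a random transversal. For any one entry, write
$$\Pi_F=(1-1/m)\Pi_0+\Pi_1/m,$$
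according to whether the transversal avoids or uses that entry. The laws $\Pi_0,\Pi_1$ are $(\epsilon_g,\delta_g)$-indistinguishable. So the set where $\Pi_1>2e^{\epsilon_g}\Pi_0$ has $\Pi_1$-mass at most $2\delta_g$.

Use $(\sqrt a-\sqrt b)^2\le|a-b|$ on this set and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ elsewhere. This gives
$$H^2(\Pi_F,\Pi_0)\le4e^{2\epsilon_g}/m^2+2\delta_g/m .$$
Since $\Pi_0$ ignores the entry, the Efron–Stein inequality for $\sqrt{\Pi_F}$ gives $\mathbb EH^2(\Pi_F,\Pi_{F'})=O(n/m+n\delta_g)$ for independent pools. Hence $\zeta=\mathbb E\,\mathrm{TV}(\Pi_F,\mathbb E\Pi_F)$ can be made an arbitrarily small constant.

**Thinning.** In case (a), consider an $(\epsilon,\delta)$-DP query $Q$ on $s$ records, with output law $\nu$ on a fixed dataset. Group privacy gives $\sum_v(e^{-\epsilon s}\nu(v)-Q(v\mid S))_+\le s\delta$. After moving this much mass, the kernel has the form $(1-\gamma)\nu+\gamma Q'$ with $\gamma=1-e^{-\epsilon s}$.

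These changes move the law of the history by at most $n\delta_g$ for every $S$, so $\zeta$ stays small. Along every history, $\sum\gamma\le\Gamma:=\epsilon_gn$. In case (b), take $\gamma=1$ and $\Gamma=k$.

Define $p,w,q_F$ for the resulting protocol. Then $q_F=(1-\gamma)\nu+\gamma K_F$ for a distribution $K_F$. Take $K_F$ arbitrary when $UL_h(F)=0$.

**Good pools.** Call $F$ *good* at $h$ if $w_h(F)\ge1/4$. Along the true run, a data step multiplies the conditional mean of $\sqrt w$ by $1-H^2(q_F,p)/2$. At the end, $\mathbb E\sqrt w\ge1-\zeta$. Telescoping gives
$$\mathbb E\sum_h\mathbb E_F[H^2(q_F,p)\mathbf 1_{\rm good}]\le4\zeta. \tag{6}$$

Also $\Pr_F[\text{not good}]\le4\mathbb E_F(1-\sqrt w)^2=8(1-\mathbb E_F\sqrt w)$, and the right side is a nonnegative submartingale. By Doob's inequality, with probability at least $1-128\zeta$ it stays at most $1/16$ throughout the run.

**The query.** Draw $4r$ pools, where $r=\lceil C'\log(\Gamma/\delta')\rceil$ and $C'$ is large. For each $v$, sort their values $K_F(v)$ as $K_{(1)}(v)\le\dots\le K_{(4r)}(v)$. Put
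$$\varphi(v)=\sum_{r<i<3r}\omega_iK_{(i)}(v),$$
where the weights $\omega_i\propto e^{-|i-2r|}$ sum to one. Since $rK_{(3r)}(v)$ is at most the sum of all $4r$ values, $|\varphi|\le|K_{(3r)}|\le4$. Output $v$ with probability $\varphi(v)/8$, and otherwise output RETRY.

Changing one record shifts each order statistic by at most one rank. With primes denoting the neighboring input, $\varphi\le e\varphi'+e^{1-r}K'_{(3r)}$. The probability of RETRY always lies in $[1/2,1]$. So the query is $(1,e^{1-r})$-DP, and hence $(1,\delta')$-DP.

A *trial* runs this query with probability $\gamma$. Otherwise it reads no data, outputs a sample of $\nu$ with probability $1/8$, and retries with the remaining probability. Repeat trials until one succeeds. The result has law $\bar\psi/|\bar\psi|$, where
$$\psi=(1-\gamma)\nu+\gamma\varphi,\qquad\bar\psi=\mathbb E\psi .$$
If $\bar\psi=0$, count the step as a failure.

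**Accuracy and size.** Consider a history where $\Pr_F[\text{not good}]\le1/16$. By Chernoff's bound, except with probability $e^{-r/12}$, at most $r/2$ pools are not good. In that case, for each $v$ and each rank $r<i<3r$, at least $r/2$ good pools have $\sqrt{q_F(v)}$ at least as far from $\sqrt{p(v)}$ as the $i$th order statistic is. By convexity,
$$H^2(\psi,p)\le\frac2r\sum_{F\text{ good}}H^2(q_F,p).$$
In all cases $H^2(\psi,p)\le\|\psi-p\|_1\le5\gamma$. Therefore
$$H^2(\bar\psi,p)\le8\,\mathbb E_F[H^2(q_F,p)\mathbf 1_{\rm good}]+5\gamma e^{-r/12}.$$

Normalizing $\bar\psi$ at most doubles its Hellinger distance to $p$. By (6) and Markov's inequality, we can choose the constants so that the sum of these errors is below any prescribed positive constant, with probability at least $1-\beta$. Lemma 2.1 then bounds the TV error by $2\beta$.

On the same event, every step has $H(\bar\psi,p)\le1/2$, so $|\bar\psi|\ge1/4$. A step then uses at most $32\gamma$ queries in expectation. As in §4.3, a hard cap of $O(\Gamma/\beta)$ queries adds $O(\beta)$ error. Each query reads $O(rn^2)$ records, and rescaling $\beta$ completes the proof. ∎
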